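# Chosen Solutions as Hints for Modified Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many solutions of an instance must be kept in order to solve its modified versions efficiently. The solutions are chosen with unlimited computing power, but before the change is known, and changes can only destroy solutions. Unless NP ⊆ P/poly, no constant number is enough for satisfiability, vertex cover, or planning with positive preconditions and goals. To decide satisfiability after one clause is added to a formula with $n$ variables, an ordered list of $(1+o(1))n/\log_2 n$ models is enough. This is optimal up to a constant factor under the nonuniform exponential time hypothesis.

We then require the solver to stay correct when further solutions are supplied. Unless NP ⊆ P/poly, the number needed is $(1+o(1))n^k/k!$ for a fixed number $k$ of added clauses or deleted initial conditions, and $(1/2+o(1))n$ for one added edge, where $n$ counts variables, conditions or nodes. In terms of the length of a formula, the exponent $k$ remains optimal if UP is hard on average for circuits. For large $k$, it drops by a constant factor if NP/poly is easy on average without errors.

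## 1 Introduction

Someone who expects an instance to change may prepare by storing some of its solutions. If there is time before the change, the most informative ones can be selected. They need not include a solution of the future instance, as long as they allow an efficient algorithm to solve it. How many have to be stored?

Liberatore [Lib04] studied three kinds of hints for a modified instance: a fixed solution, an arbitrary solution, and a data structure of polynomial size. To show that no solution helps, he builds an instance with a unique solution, and a change that replaces it by new ones. He observes that this method fails for the addition of a clause. Such a change creates no models, so if the new formula is satisfiable, some old model gives the answer away. His paper leaves undecided whether one model, chosen in advance, can serve for all clauses.

Berg's dissertation [Ber08] develops this framework. We recall that it treats a single selected solution as a hint. Not having had access to its full text, we claim no priority for that notion or for the case of one solution. Other negative results concern a solution supplied with the input [NK95], changes that create new optima [BHS11], solutions of neighboring instances [BFH+19], or the extension of a given list of solutions [Far26]. Supermodels [GPR98] are chosen in advance, but must be repairable by a few flips, while we allow any efficient computation. We know of no earlier determination of the number of chosen solutions that an efficient solver needs.

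This number depends on how the solutions are stored, because their selection and their order can carry a message. We consider lists, sets, and *pools*, which are sets that remain good hints when more solutions are put in. The main results are tight bounds, under complexity assumptions, for all three when one clause is added, and for pools when $k$ clauses are added. They are collected in Section 2.5. Satisfiability is treated first, and its two main lemmas are then applied to vertex cover and planning.

## 2 Propositional Satisfiability

A solution *survives* a change if it is a solution of the modified instance. A *solver* receives an instance $X$ that has a solution, a change $D$, and a hint. It must tell whether some solution of $X$ survives $D$.

A solver is *efficient* if it is a family of circuits of size polynomial in the input length. All solvers we construct are uniform algorithms, except that of Theorem 6.

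**Definition 1.** *Lists of size $t$ suffice* if, for some efficient solver, every instance has a sequence of at most $t$ solutions with which the solver is correct on all allowed changes. *Sets of size $t$ suffice* if this holds with the solutions distinct and presented in sorted order. *Pools of size $t$ suffice* if, moreover, the solver is correct with every set of solutions that contains the chosen one.

The condition on pools is the one used by Goldman and Mathias [GM96] to prevent collusion between a teacher and a learner. A bound $t(n)$ is required to hold for all large $n$, so negative results assert failure for infinitely many $n$. The number $k\ge1$ is constant, and logarithms are binary.

In this section an instance is a set $F$ of clauses over $n$ variables, its solutions are its models, and a change adds at most $k$ clauses over the same variables.

### 2.1 A Constant Number of Models

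Let $U_N$ consist of the sets of clauses over $x_1,\dots,x_N$ that have at most one model. Clauses have at most three literals, unless another constant width is specified. A formula is coded by $L=\mathrm{poly}(N)$ bits, one per possible clause.

We use the isolation lemma [VV86]: for an absolute constant $c_0$, a suitable random system of $O(N)$ parity constraints leaves exactly one element of any nonempty subset of $\{0,1\}^N$ with probability at least $1/(c_0N)$. Its standard consequence is that NP ⊆ P/poly if satisfiability on $U_N$ has polynomial circuits.

A reduction cannot know which solutions will be chosen. We therefore place many formulae in one instance. Let $G_0=\{\neg x_1,\dots,\neg x_N\}$.

**Definition 2.** A *packing* maps $G_1,\dots,G_m\in U_N$, in time $\mathrm{poly}(N,m)$, to an instance $X$ and changes $D_1,\dots,D_m$ such that:

1. every solution of $X$ has an *origin* $j\in\{0,\dots,m\}$, and solutions of origin $j$ exist exactly when $G_j$ is satisfiable;
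2. at most two solutions have origin $j$, and they are computable in polynomial time from $j$, the formulae, and the model of $G_j$;
3. some solution survives $D_j$ exactly when $G_j$ is satisfiable.

For satisfiability, take new variables $a_1,\dots,a_q$ with $q>k$. Let $T_0,\dots,T_m$ be the $k$-subsets of $\{1,\dots,q\}$. The instance contains the $\binom q{k+1}+\binom q{k-1}$ clauses saying that exactly $k$ of the $a_i$ are true, and the clauses
$$\gamma\vee\bigvee_{i\in T_j}\neg a_i\qquad(0\le j\le m,\ \gamma\in G_j).$$
Its models correspond to the pairs formed by an index $j$ and a model of $G_j$. The change $D_j$ adds the unit clauses $a_i$ for $i\in T_j$. This is a packing with
$$m=\binom qk-1,\qquad n=N+q.\tag{1}$$

In any packing, name a solution by its origin and one more bit. The *pattern* of a hint is obtained by replacing its solutions by their names. Lists of size at most $t$ have at most $(2m+3)^t$ patterns, and sets have at most $\sum_{i\le t}\binom{2m+2}{i}$.

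The next lemma says that a hint is worth no more than its pattern. Its proof is a direct product argument in the manner of [GNW11]. Related results for advice bits are in [ABG03].

**Lemma 1.** *Suppose that, on every instance of a packing, a circuit of size $S$ answers $D_1,\dots,D_m$ correctly from a chosen hint of at most $t$ solutions. If these hints have at most $K<1.1^{m-t}$ patterns, then satisfiability on $U_N$ has circuits of size $K^2S\cdot\mathrm{poly}(N,m)$.*

*Proof.* Fix a distribution $\mu$ on $U_N$, and draw $G_1,\dots,G_m$ independently from it. Some pattern is that of the chosen hint with probability at least $1/K$. Take $t$ indices in $\{1,\dots,m\}$ that include the nonzero origins of this pattern. Fix the corresponding formulae so that the probability remains at least $1/K$.

With the necessary models hardwired, a circuit $E$ of size $S\cdot\mathrm{poly}(N,m)$ can build the hint having this pattern and run the solver. Thus $E$ decides all the other $r=m-t$ formulae simultaneously with probability at least $1/K$.

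Let $p(y_1,\dots,y_i)$ be the probability that outputs $i+1,\dots,r$ of $E$ are correct, when its first inputs are $y_1,\dots,y_i\in U_N$ and the others are drawn from $\mu$. Take the largest $i\le r+1$ for which some prefix satisfies
$$p(y_1,\dots,y_{i-1})\ge\beta:=1.1^{i-1}/K,$$
and fix that prefix. The value $i=1$ qualifies, and $i=r+1$ does not, since $1.1^r>K$.

For $y\in U_N$, write $p(y_1,\dots,y_{i-1},y)=g(y)+h(y)$, where $g$ accounts for the cases in which output $i$ is correct and $h$ for the others. Then $\mathbb E_\mu g\ge\beta$, and maximality gives $g+h<1.1\beta$ everywhere. By Markov's inequality applied to $1.1\beta-g$, we have $g(y)>0.7\beta$ on a set of measure at least $3/4$. On this set, $g(y)-h(y)>0.3/K$.

Hardwire $O(K^2L)$ random suffixes $(y_{i+1},\dots,y_r)$ with their correct answers. On input $y$, run $E$ with each suffix. Take the majority of output $i$ over the runs whose later outputs are all correct. By Hoeffding's inequality and a union bound over at most $2^L$ formulae, some choice of suffixes makes this correct on the whole set above.

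For every $\mu$ we have obtained a circuit of the required size that is correct with probability at least $3/4$. By the minimax theorem, some distribution on such circuits is correct with probability at least $3/4$ on every member of $U_N$. The majority of $O(L)$ suitable samples is always correct. ∎

**Theorem 1.** *Unless NP ⊆ P/poly, lists of constant size do not suffice, even for the addition of one unit clause.*

*Proof.* Given $t$, choose a constant $m$ with $(2m+3)^t<1.1^{m-t}$. Apply Lemma 1 to the packing (1) with $k=1$. ∎

One may wish to conclude P = NP instead, as an NP-hardness proof would. No relativizing argument can do so. In the relativized problem, $F$ is a circuit with oracle gates, and a change adds ordinary clauses over its inputs.

**Theorem 2.** *Relative to some oracle, P ≠ NP, and yet one chosen model suffices for a uniform polynomial-time solver, with any number of added clauses.*

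*Proof.* The oracle is $\mathrm{QBF}\oplus Z$. The set $Z$ has at most one string of each length in a sequence $\ell_{i+1}=2^{\ell_i}$, and no other strings. The usual diagonalization [BGS75] chooses such a $Z$ with P ≠ NP.

Given $F$ of length $s$, the solver finds by exhaustive search the set $Z'$ of strings of $Z$ of length at most $\log s$. At most one other string $z\in Z$ is short enough to be queried by $F$. The hint is a model whose evaluation queries $z$, if there is one, and any model otherwise.

The solver evaluates $F$ on the hint. If $z$ appears, it knows the relevant part of $Z$ and can answer using QBF. Otherwise no model queries $z$. Every model of $F$ is then a model of the circuit $F'$ that uses $Z'$ in place of $Z$.

Using QBF, the solver looks for a model of $F'$ satisfying the change, and rejects if there is none. If it finds one, it evaluates $F$ on it. Either $z$ appears, and the solver proceeds as before, or the assignment is a model of $F$, and it accepts. ∎

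### 2.2 Lists and Sets of Models

A clause can be added consistently if and only if one of its literals holds in some model. Sets of size $n+1$ therefore suffice: keep one model and, for each variable that can take the opposite value, a model in which it does. Ordering the models saves a logarithmic factor.

The *nonuniform exponential time hypothesis* states that, for some $\lambda>0$, 3SAT on $N$ variables has no circuits of size $O(2^{\lambda N})$.

**Theorem 3.** *For the addition of one clause, lists of size $(1+o(1))n/\log n$ suffice. Under the nonuniform exponential time hypothesis, there is $\delta>0$ such that neither lists of size $\delta n/\log n$ nor sets of size $\delta n$ suffice. This holds even for unit clauses, and even if the size of the solver is allowed an extra factor $2^{\delta n}$.*

*Proof.* Let $t$ be the least integer with $t!>2^n$, so that $t=(1+o(1))n/\log n$. If $F$ has at most $t$ models, list them all in increasing order.

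Otherwise take $t$ distinct models, and let $I$ be the least of them. Let $v\in\{0,1\}^n$ mark the variables on which some model of $F$ differs from $I$. Reading $v$ as a number, arrange the $t$ models by the permutation of lexicographic rank $v+1$, where the identity has rank 0.

If the list is sorted, the solver has all models and scans them. If not, it recovers $I$ and $v$. A literal holds in some model exactly when it holds in $I$ or its variable is marked.

For the lower bounds, we first isolate block by block, as in [CIKP08]. Choose a constant $B\ge3$ with $(c_0B)^{1/B}\le2^{\lambda/3}$. Split the variables of a 3SAT instance into blocks of at most $B$, and add independent isolating constraints on each block. These can be written as clauses of width at most $B$.

Apply the isolation lemma, in turn, to the projection of the remaining models on each block. A satisfiable formula is left with exactly one model with probability at least $(c_0B)^{-\lceil N/B\rceil}$, and an unsatisfiable one stays unsatisfiable. Hence $U_N$, with width $B$, has no circuits of size $O(2^{\lambda N/3})$. Otherwise, repeating the experiment and fixing its randomness would give circuits of size $2^{2\lambda N/3}\mathrm{poly}(N)$ for 3SAT.

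Now use (1) with $k=1$, $m=N$ and $n=2N+1$. For large $N$, lists of size $\delta n/\log n$ have $K\le2^{3\delta N}$ patterns. Sets of size $\delta n$ have $K\le2^{H(\delta)(2N+2)}$, where $H$ is the binary entropy. If $\delta$ is small, then $K<1.1^{m-t}$ in both cases, and Lemma 1 gives circuits of size $K^22^{\delta n}\mathrm{poly}(N)=O(2^{\lambda N/3})$, a contradiction. ∎

### 2.3 Pools of Models

A pool cannot convey anything by omitting a solution. This allows a sharper bound from a weaker assumption. The proof uses the domination argument of Ko [Ko83], with witnesses as advice, as in [KPT91, DKMW13, Ben26].

**Lemma 2.** *Suppose that pools of fewer than $m$ solutions suffice on the instances of a packing with $m=\mathrm{poly}(N)$. Then NP ⊆ P/poly.*

*Proof.* A *tester* is given by an index $j\ge1$ and satisfiable formulae $G_i\in U_N$, for $i\ne j$, together with their models. On input $G$, it sets $G_j=G$ and builds $X$. It computes the set $H_j$ of all solutions whose origin is not $j$, and runs the solver on $X,D_j,H_j$.

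If $G$ is unsatisfiable, $H_j$ is the set of all solutions. It contains the chosen pool, so the tester rejects.

Let $W$ be any nonempty set of satisfiable members of $U_N$, and draw $G_1,\dots,G_m$ independently and uniformly from $W$. The chosen pool misses some origin $j\ge1$. For this $j$, the set $H_j$ contains the pool, and the solver accepts. Some fixed $j$ is missed with probability at least $1/m$. By averaging over the other formulae, some tester accepts at least a fraction $1/m$ of $W$.

Start from all satisfiable members of $U_N$, and repeatedly remove those accepted by such a tester. None remain after $mL+1$ rounds. The disjunction of the testers is a polynomial circuit for $U_N$. ∎

**Theorem 4.** *For the addition of $k$ clauses, pools of size $\sum_{i\le k}\binom ni$ suffice. For every $\varepsilon>0$, pools of size $(1-\varepsilon)n^k/k!$ do not suffice, even for unit clauses, unless NP ⊆ P/poly.*

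*Proof.* The upper bound is a rank argument of the kind used for representative families [Lov77]. Map each model to the real vector of the values of all multilinear monomials of degree at most $k$. Keep models whose vectors form a basis of the span.

The number of true literals of a clause is an affine function of the assignment. The product of these functions over the added clauses has degree at most $k$, and is nonzero exactly on the assignments satisfying them all. If it vanishes on the kept models, it vanishes on all models. The solver therefore only has to scan its hint for a surviving model.

For the lower bound, take $q=N^2$ in (1). Then $m=(1-o(1))n^k/k!$, and Lemma 2 applies. ∎

If NP ⊆ P/poly, the empty pool suffices. So either no models are needed, or, in the worst case, the best efficient solver needs asymptotically as many as one that merely scans.

### 2.4 Short Formulae

The formulae used for Theorem 4 are at least as long as their pools are large. Let us measure instead by the length $s$ of $F$, its number of literal occurrences. Pools of size $O(s^k)$ suffice by Theorem 4. Although this is a worst-case bound, its optimality depends on average-case complexity.

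Say that *UP is hard on average* if, for some language in UP and some constant $e$, no polynomial circuit family decides it on all but a fraction $\ell^{-e}$ of the inputs of each length $\ell$. This holds if there are one-way permutations secure against circuits. The next proof uses the designs of Nisan and Wigderson [NW94], applied to witnesses as in [Kra11].

**Theorem 5.** *If UP is hard on average, then for every $k$ and every $0<\varepsilon<1$, pools of size $s^{k-\varepsilon}$ do not suffice for the addition of $k$ unit clauses.*

*Proof.* Suppose they do, and consider inputs of length $\ell$ of the hard language. Let $\mathbb F$ be a field of characteristic two with $\ell\le|\mathbb F|<2\ell$, and let $\alpha_1,\dots,\alpha_\ell$ be distinct elements of it. Let $C$ be a large constant and $q=|\mathbb F|^C$.

Identify the polynomials $p$ of degree less than $Ck$ with the tuples $(p_1,\dots,p_k)\in\{1,\dots,q\}^k$. For a table of bits $z$ indexed by $\{1,\dots,\ell\}\times\mathbb F$, put
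$$y_p=\big(z(1,p(\alpha_1)),\dots,z(\ell,p(\alpha_\ell))\big).$$

Build a circuit with $z$ hardwired. It accepts exactly the all-zero input and the inputs $(1,p,w)$ in which $w$ is the witness of $y_p$. Include gates $a_{i,v}$ expressing that the first bit is 1 and $p_i=v$. These cost $O(q)$ gates, and the rest costs $O(\ell^c)$ with $c$ independent of $C$.

Let $F_z$ be the usual translation into clauses, with one variable per gate. For $C\ge c$ its length is $O(q)$. It has a default model, and one model for each $p$ such that $y_p$ is in the language. It stays satisfiable after adding $D_p=\{a_{1,p_1},\dots,a_{k,p_k}\}$ exactly when $y_p$ is in the language.

Choose $z$ and $p$ uniformly. The pool of $F_z$ has $O(q^{k-\varepsilon})$ members, so it contains a model of index $p$ with probability $O(q^{-\varepsilon})$. Outside this event, the solver answers $D_p$ correctly from the set of all models other than that of index $p$. Fix $p$ and the bits of $z$ outside $y_p$ without increasing the error.

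Every other $y_{p'}$ shares fewer than $Ck$ positions of $z$ with $y_p$. Its membership and its witness can thus be tabulated, as functions of $y_p$, in at most $2^{Ck}$ rows. A polynomial circuit can now compute $F_z$ and the hint from $y_p$, and run the solver. Its error is $O(\ell^{-C\varepsilon})$, a contradiction for large $C$. ∎

Say that *NP/poly is easy on average without errors* if the following holds. For every nondeterministic circuit of size $\sigma$ and every $0<\delta<1$, some deterministic circuit of size $\mathrm{poly}(\sigma/\delta)$ outputs "?" on at most a fraction $\delta$ of the inputs, and the correct value on the others.

Under this hypothesis a solver can learn most of the models it needs from a few. Learning from a test of compressibility comes from [CIKK16, HN21]. Here the examples must be conveyed by models alone, and the result must be exact.

**Theorem 6.** *If NP/poly is easy on average without errors, there is $\varepsilon>0$ such that, for all sufficiently large $k$, pools of size $s^{(1-\varepsilon)k}$ suffice for the addition of $k$ clauses.*

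*Proof.* Let $s$ be large with respect to $k$, and let $b$ be a power of $s$ to be fixed later. In this proof, "poly" denotes a polynomial in $sb$ whose degree is independent of $k$. We number the variables consecutively and pad models with zeros to length $s$.

A *term* is a conjunction of $k$ literals, coded by $k\lceil\log 2s\rceil$ bits, so there are at most $(4s)^k$ codes. It is *consistent* if some model of $F$ satisfies it; invalid codes are inconsistent. It is enough to compute a model for every consistent term, since the solver can then scan these models.

*Examples.* A *point* is a pair $u=(\tau,h)$, where $\tau$ is a term and $h$ is a random string for the isolation lemma. Let $f(u)\in\{0,1\}^s$ be the bitwise disjunction of the models of $F$ satisfying $\tau$ and the constraints of $h$. Call $u$ *isolating* if there is exactly one such model.

Each bit of $f$ has a nondeterministic circuit of size poly. Moreover, $f(u)$ can be conveyed by at most $s$ models, one witnessing each nonzero bit. In any set of models containing these, the disjunction of those satisfying $\tau$ and $h$ is exactly $f(u)$.

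A *block* consists of points $u_1,\dots,u_b$ and a string $r\in\{0,1\}^{sb}$. Its *label* is the inner product modulo 2 of $r$ with $(f(u_1),\dots,f(u_b))$. Apply the hypothesis to each bit of $f$ with $\delta=1/(100sb)$. It gives a circuit of size at most $\sigma=\mathrm{poly}$ that computes the label of 99% of the blocks. We take $\sigma$ independent of $F$ and at least the length of a block.

*Prediction.* Let $q=\sigma^2$. Call a sequence of $q$ blocks, each with an attached bit, *simple* if some circuit of size at most $\sigma$ computes at least 90% of the bits from their blocks. Random blocks with their labels are simple with probability at least $0.9$, by Markov's inequality. With random bits, the probability is at most $2^{O(\sigma\log\sigma)}e^{-0.32q}\le0.1$.

Simplicity has a nondeterministic circuit of size poly. Apply the hypothesis with $\delta=0.1$, reading "?" as acceptance. The resulting test does not depend on $F$. It accepts correctly labeled sequences with probability at least $0.9$, and uniform ones with probability at most $0.2$.

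Yao's hybrid argument [Yao82] turns this test into a randomized predictor. Given $q$ labeled random blocks, it finds the label of a fresh random block with probability at least $1/2+0.7/q$. With probability at least $0.35/q$ over everything except the fresh string $r$, its advantage over $r$ is at least $0.35/q$.

The Goldreich–Levin theorem [GL89] states that, from a function agreeing with $r\mapsto\langle v,r\rangle$ on a fraction $1/2+\alpha$ of the inputs, one can compute in time polynomial in $|v|/\alpha$ a list that contains $v$ with probability at least $1/2$. Pick a random member of this list. We obtain a randomized circuit $R$ of size poly, independent of $F$. From $q$ labeled random blocks and random points $u_1,\dots,u_b$, it outputs $(f(u_1),\dots,f(u_b))$ with probability at least $\eta=1/\mathrm{poly}$.

*Amplification.* A *trial* specifies $q$ blocks, the coins of $R$, a position $i\le b$, the points $u_j$ for $j\ne i$, and a string $h$. To apply it to a term $\tau$, run $R$ with the correct labels and $u_i=(\tau,h)$. The trial *succeeds* if output $i$ is a model of $F$ satisfying $\tau$.

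Call a consistent term *bad* if a random trial succeeds on it with probability less than $\eta/(2b)$. Let $\varphi$ be the fraction of codes that are bad terms. A random point is isolating and has a bad term with probability at least $\varphi/(c_0s)$.

If $R$ is correct, then either none of its $b$ points is of this kind, or some position has a bad term and receives a model satisfying it. Summing the latter probability over the positions,
$$\eta\le\Big(1-\frac{\varphi}{c_0s}\Big)^b+b\cdot\frac{\eta}{2b},\qquad\text{hence}\qquad\varphi\le\frac{c_0s\ln(2/\eta)}{b}.$$

*The pool.* Take $\lceil2bs^2/\eta\rceil$ independent trials. For a given $F$ and a consistent term that is not bad, they all fail with probability at most $e^{-s^2}$. There are $2^{O(s\log s)}$ pairs $(F,\tau)$, so one sequence of trials works for all of them. Hardwire it in the solver.

The pool contains the models that convey $f$ on all points of the blocks of these trials. They number at most $(sb)^d$, with $d\ge1$ independent of $k$. It also contains one model for each bad term.

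From any set of models containing the pool, the solver computes the correct labels. It applies every trial to every term, and adds to its hint the outputs that are models. It now has a model for every consistent term, and its size is polynomial for fixed $k$.

With $b=s^{\lceil k/(d+1)\rceil}$, the size of the pool is at most
$$(sb)^d+\varphi(4s)^k=O\big(s^{\,k-k/(d+1)+2d}\big).$$
The claim follows with $\varepsilon=1/(2d+2)$. ∎

In particular, deriving the conclusion of Theorem 5 from NP ⊄ P/poly alone would prove that worst-case hardness of NP/poly implies its errorless average-case hardness.

### 2.5 Summary

| Hint | Added clauses | Number of models | Assumption for the lower bound |
|---|---|---|---|
| list | 1 | unbounded | NP ⊄ P/poly |
| list | 1 | $\Theta(n/\log n)$ | nonuniform exponential time hypothesis |
| set | 1 | $\Theta(n)$ | nonuniform exponential time hypothesis |
| pool | $k$ | $(1+o(1))n^k/k!$ | NP ⊄ P/poly |
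| pool | $k$ | $s^{k\pm o(1)}$ | UP hard on average |

The last bound is false for large $k$ if NP/poly is easy on average without errors.

## 3 Vertex Cover

An instance is now a graph with $n$ nodes, its solutions are its minimum vertex covers, and a change adds one edge. A cover survives if it contains an endpoint of the edge. If none survives, adding an endpoint to any old solution gives a new optimum.

The leading constant differs from that for satisfiability. The upper bound uses an argument of Hajnal [Haj65], and the packing uses the grid arrangement of Dell and Marx [DM12].

**Theorem 7.** *For the addition of one edge, pools of size $\lfloor n/2\rfloor+1$ suffice. Unless NP ⊆ P/poly, pools of size $(1/2-\varepsilon)n$ do not suffice for any $\varepsilon>0$, and neither do lists of constant size.*

*Proof.* We work with the complements of the covers, the maximum independent sets. Start by keeping one of them. Let $A$ be the intersection and $B$ the union of the sets kept so far. While some maximum independent set $I$ does not contain $A$, keep it too.

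No node of $A$ has a neighbor in $B$. If $I$ were contained in $B$, then $I\cup A$ would be a larger independent set. Each step therefore shrinks $A$ and enlarges $B$, adding at least two nodes to $B\setminus A$. There are at most $\lfloor n/2\rfloor$ steps. At the end, every node that lies in some minimum cover lies in a kept one, so scanning is enough.

For the packing, let $N\ge3$ and $m=p^2-1$. Identify the indices $0,\dots,m$ with the pairs $(a,b)\in\{1,\dots,p\}^2$. We first build a graph $\Gamma$ with parts $P_1,\dots,P_p$ and $Q_1,\dots,Q_p$.

- For each triple of variables, $P_a$ has a clique of eight nodes, one for each assignment to the triple.
- For each variable, $Q_b$ has two adjacent nodes, one for each literal.
- Distinct parts $P_a,P_{a'}$ are completely joined, and so are distinct parts $Q_b,Q_{b'}$.
- A node of $P_a$ is joined to the literals of $Q_b$ that it falsifies. If it falsifies a clause of $G_{(a,b)}$, it is joined to all of $Q_b$.

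Every independent set of $\Gamma$ lies in some $P_a\cup Q_b$ and has at most $\alpha=\binom N3+N$ nodes. To reach this size, it must select an assignment in $Q_b$ and all its restrictions in $P_a$, none of which may falsify a clause. The independent sets of size $\alpha$ in $P_a\cup Q_b$ thus correspond exactly to the models of $G_{(a,b)}$.

For each index $j=(a,b)$ other than 0, add two adjacent nodes $u_j,v_j$, and join $u_j$ to all nodes of $\Gamma$ outside $P_a\cup Q_b$. Finally add an isolated node $z$.

Since $G_0$ is satisfiable, the maximum independent sets have $\alpha+m+1$ nodes. Each consists of $z$, the nodes coding a model of some $G_j$, all $v_i$ with $i\ne j$, and, if $j\neq0$, one of $u_j,v_j$. Give it origin $j$. Let $D_j$ add the edge $zv_j$. Some solution survives exactly when some maximum independent set omits $v_j$, that is, when $G_j$ is satisfiable.

This is a packing with $n=2m+1+O(pN^3)$. For pools, take $p=N^4$, so that $m=(1/2-o(1))n$, and apply Lemma 2. For lists, take $p$ a large constant and apply Lemma 1. ∎

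## 4 Planning

A STRIPS instance has $n$ conditions, a set of operators, an initial state and a goal. A plan is a sequence of operators, each applicable in its turn, that reaches the goal. A change deletes at most $k$ conditions from the initial state.

The reduction in [Lib04] uses negative preconditions, so that a deletion enables new plans. We consider instances whose preconditions and goals are positive, while effects may be negative. A larger state is then never a disadvantage, so every plan of the modified instance is a plan of the original one.

**Theorem 8.** *For these instances and the deletion of $k$ conditions, pools of size $\sum_{i\le k}\binom ni$ suffice. Unless NP ⊆ P/poly, pools of size $(1-\varepsilon)n^k/k!$ do not suffice for any $\varepsilon>0$, and lists of constant size do not suffice even for $k=1$. The negative results hold for instances whose plans all have the same length, at most $n$.*

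*Proof.* For the upper bound, keep one plan for each change that leaves a plan, and scan.

For the packing, let $T_0,\dots,T_m$ be the $k$-subsets of $\{1,\dots,q\}$. The conditions are $w$, $r_1,\dots,r_q$, $c_0,\dots,c_N$, and one condition $d_\gamma$ for each of the $L=O(N^3)$ possible clauses. The initial state is $\{w,r_1,\dots,r_q\}$. The goal consists of $c_N$ and all $d_\gamma$. There are two kinds of operators.

- The operator $\mathit{start}_j$ requires $w$ and all $r_i$ with $i\notin T_j$. It deletes $w$, and adds $c_0$ and all $d_\gamma$ with $\gamma\notin G_j$.
- The operator $\mathit{set}_{i,v}$, for $1\le i\le N$ and $v\in\{0,1\}$, requires and deletes $c_{i-1}$. It adds $c_i$ and all $d_\gamma$ such that $x_i=v$ satisfies $\gamma$.

The plans are exactly the sequences made of some $\mathit{start}_j$ followed by $N$ operators that spell a model of $G_j$. Let $D_j$ delete the conditions $r_i$ with $i\in T_j$. This leaves $\mathit{start}_j$ as the only applicable first operator.

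We have a packing with $m=\binom qk-1$ and $n=q+O(N^3)$. Apply Lemma 2 with $q=N^4$, and Lemma 1 with $k=1$ and $q$ a large constant. ∎

## 5 Conclusions

When changes only destroy solutions, the old solutions contain the answer to every modified instance. For the three problems considered, an efficient solver nevertheless needs, in the worst case, a pool asymptotically as large as plain scanning does, unless NP ⊆ P/poly. We found two ways of doing better for satisfiability. The order of a list saves a logarithmic factor for one added clause. If NP/poly is easy on average without errors, learning saves a polynomial factor in terms of the length of the formula, for large $k$.

Two questions remain open.

1. For lists and sets, our bounds are tight only for one added clause. Lemma 1 pays for guessing a pattern, and says nothing once this costs more than guessing a model.
2. The hypotheses of Theorems 5 and 6 are not complementary. The first concerns UP and circuits that may err, while the second concerns NP/poly and circuits that may not.
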